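# A sharp resolution threshold and a two-thirds law for dynamic PET reconstruction with optimal transport regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A moving tracer can be reconstructed from PET listmode data by minimizing a negative Poisson log-likelihood plus $\beta$ times the Benamou–Brenier energy. We study the limit of this reconstruction when the count rate $n$ grows while the width $\sigma$ of the positron range kernel shrinks. We consider continuous tracer densities, a radially nonincreasing kernel, unbinned data, and weights $1/n\ll\beta\ll n$. In this setting the maximum a posteriori estimate converges to the ground truth if and only if $n\beta\sigma^6\to\infty$. At and below this threshold it loses a positive fraction of the mass. In the absence of scatter we identify its limits as minimizers of a homogenized functional, built from last passage percolation through Poisson lines. If there is no scatter and $n\beta\sigma^6\to0$, exactly two thirds of the mass are recovered, and for some smooth ground truths no rescaling removes the error. Reconstructing with a suitably widened kernel restores consistency.

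## 1 Introduction

Dynamic positron emission tomography (PET) produces a list $E$ of events $e=(t_e,\ell_e)$. Unless it was scattered, such an event reports a decay at time $t_e$ close to the line $\ell_e$. Building on [13], Mauritz, Schmitzer and Wirth [9] derive the reconstruction functional

$$
J^{E,q}(\rho,\eta)=n\|A_\sigma\rho\|-\sum_{e\in E}\log A^q_\sigma\rho(e)+\beta S(\rho,\eta) \tag{1}
$$

for the tracer distribution $\rho$ and its momentum $\eta$. Here $n$ is the count rate per unit mass, and $A_\sigma$ is the forward operator with a positron range kernel of width $\sigma$. The factor $q$ reweights the scatter part of this operator; $q=1$ gives the maximum a posteriori (MAP) estimate. The regularizer $S$ is the Benamou–Brenier energy.

The model is posed in the continuum in order to be independent of the scanner resolution. Yet it requires $\sigma>0$ and contains no spatial regularizer. Mauritz and Wirth [10] ask how resolution and regularization must be coupled to the count rate for the ground truth to be recovered. For a fixed kernel they give sufficient conditions for $\Gamma$-convergence to a Kullback–Leibler functional and for convergence of the minimizers. We let the kernel become sharp as well and find a necessary and sufficient condition. When it fails, the reconstruction obeys a different deterministic variational principle.

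The mechanism can be seen from a heuristic, on which the proofs do not rely. In (1) a particle can afford speeds of order $(n/\beta)^{1/2}$. At such a speed it covers the distance $r=(n\beta)^{-1/6}$ in the time during which one line passes within distance $r$ of it. If $\sigma\gg r$, the particle only sees an average of many lines. If $\sigma\ll r$, it chases individual lines. Hitting lines at rate $u$ costs kinetic energy proportional to $u^3$ and earns $\log u$ per event, so the optimal kinetic term is $|E|/3$. At a minimizer, the first and last term of (1) add up to $|E|$. This leaves two thirds for the mass.

### 1.1 Contribution of the article

All results hold under assumptions (A1)–(A3) below. In particular, the ground truth $\rho^\dagger$ has a continuous density, $\sigma\to0$, and $1/n\ll\beta\ll n$. Point sources and binned data are not treated.

- In Sections 2 and 3 we introduce a last passage problem for paths that collect Poisson lines. We show that it governs (1), even though the weights of the lines depend on all the data.
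- In Section 4.1 we prove a homogenization theorem for convergent $n\beta\sigma^6$. It covers the scatter-free model, and the model with scatter if $q(n\beta\sigma^6)^{1/3}$ has a positive finite limit.
- In Section 4.2 we prove that the MAP estimate, with or without scatter, is consistent **if and only if $n\beta\sigma^6\to\infty$**. Only the width used in the functional enters this condition. This yields parameters that work however fast the physical positron range vanishes.
- In Section 4.3 we consider the scatter-free model with $n\beta\sigma^6\to0$. The reconstructed mass converges to **exactly $\frac23\|\rho^\dagger\|$**. We also construct a smooth static $\rho^\dagger$ for which even the normalized reconstruction is inconsistent. Since $q$ has no effect without scatter, the unbiasing of [9] does not remove these errors.

Unregularized static PET likelihoods are known to favour singular measures [11], and stabilizing them by a kernel goes back to Snyder and Miller [14]. Our effective model is a version, for lines, of last passage percolation with quadratic action through Poisson points [2, 3, 4]. The use of shear invariance is taken from [2]. Limits of a single optimal path in an inhomogeneous medium appear in [5, 12], and our path counting is the usual coarse-graining of that field. The optimality conditions are those of mixture likelihoods [8]. The additional difficulty here is that all paths are coupled through the logarithm in (1).

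### 1.2 Preliminaries and notation

Let $D\subset\mathbb R^3$ be a convex body in the interior of the compact convex scanner $\mathcal D$. A line is a pair $\ell=(\theta,s)$ with $\theta\in S^2$ and $s\in\theta^\perp$. We use the measure $d\ell=d\theta\,ds$, where $d\theta$ has total mass one. Let $\mathcal L$ be the set of lines meeting $\mathcal D$, and put $\mathcal X=[0,T]\times\mathcal L$. Integrals over $\mathcal X$ are taken with respect to $dt\,d\ell$ unless another measure is shown. For a function $u$ on $\mathcal X$, we write $u(t,\cdot,x)$ for the function on $S^2$ given by its values on the lines through $x$.

Let $P$ be the X-ray transform. Let $G$ be a smooth, radial, radially nonincreasing probability density supported in the unit ball, and set $G_\sigma=\sigma^{-3}G(\cdot/\sigma)$. Then

$$
P[G_\sigma*\delta_x](\ell)=\frac{\chi_\sigma(\operatorname{dist}(x,\ell))}{c_\chi\sigma^2},\qquad \chi_\sigma(d)=\chi(d/\sigma),\qquad c_\chi=\int_{\mathbb R^2}\chi(|s|)\,ds,
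$$

where $\chi$ is continuous and nonincreasing, $\chi(0)=1$, and $\chi=0$ on $[1,\infty)$. We set $\chi_0=\mathbb 1_{\{0\}}$.

Let $\mathcal A$ be the set of nonnegative measures $\rho=dt\otimes\rho_t$ on $[0,T]\times D$ whose mass $\rho_t(D)=m(\rho)=\|\rho\|/T$ is constant in time. For $\rho\in\mathcal A$ define

$$
A^q_\sigma\rho(t,\ell)=P[G_\sigma*\rho_t](\ell)+q\,p\,m(\rho)\,b(\ell),\qquad A_\sigma=A^1_\sigma .
$$

Here $p\ge0$ is the ratio of scattered to unscattered detections, and $b$ is a continuous positive probability density on $\mathcal L$. We write $A=A_0$ for the measure-valued operator without blur. With $\alpha=1+p$ we have $\|A_\sigma\rho\|=\alpha\|\rho\|$. This is the model of [9] in line coordinates. By [9, Lemma 4.2] the change of coordinates only adds a constant to the functional. For a spherical scanner, the scatter model of [9] gives a constant $b$.

The energy is $S(\rho,\eta)=\int|d\eta/d\rho|^2\,d\rho$ if $\partial_t\rho+\operatorname{div}\eta=0$ and $\eta\ll\rho$, and $S=\infty$ otherwise. We assume the following as $n\to\infty$.

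- **(A1)** The ground truth $0\ne\rho^\dagger\in\mathcal A$ has a continuous density with compact support in $[0,T]\times\operatorname{int}D$, and $S(\rho^\dagger,\eta^\dagger)<\infty$ for some $\eta^\dagger$.
- **(A2)** The data $E_n$ are a Poisson process with intensity $nf_n$, where $f_n=A_{\sigma_n^\dagger}\rho^\dagger$. The physical range $\sigma^\dagger_n\ge0$ tends to zero; it may, but need not, equal $\sigma_n$.
- **(A3)** $0<\sigma_n\to0$, $\ \beta_n/n\to0$, and $n\beta_n\to\infty$.

Thus $f_n$ converges uniformly to the continuous function $f=A\rho^\dagger$. We abbreviate

$$
\varepsilon=\beta_n/n,\qquad M_n=n\beta_n\sigma_n^6,
$$

and often drop the index $n$. We fix a compact $D_0\subset\operatorname{int}D$ containing a neighbourhood of the spatial support of $\rho^\dagger$. Events whose line meets $D_0$ are called *inner*. If $p=0$ and $n$ is large, all events are inner.

For large $n$, minimizers of (1) exist by the direct method [9, §4.1]. For $p=0$ the same argument applies, because Lebesgue measure on $[0,T]\times D$ has finite energy. We let $(\hat\rho_n,\hat\eta_n)$ be any minimizer and put $\hat S_n=S(\hat\rho_n,\hat\eta_n)$. Convergence of measures is weak-\*. Constants $c,C>0$ may change from line to line.

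We use three standard results.

- *Superposition* [1, Thm. 8.2.1]. If $S(\rho,\eta)<\infty$, there is a measure $\Theta$ on $H^1((0,T);D)$ with time marginals $\rho_t$ and $\int\!\int|\dot\gamma|^2dt\,d\Theta\le S(\rho,\eta)$.
- *Mecke's formula* [7, Thm. 4.1]. For a Poisson process $\Pi$ with intensity $\nu$ and $g\geq0$, we have $\mathbb E\sum_{e\in\Pi}g(e,\Pi)=\int\mathbb E\,g(e,\Pi+\delta_e)\,d\nu(e)$.
- *Poincaré's inequality* [7, Thm. 18.7]. For square integrable $F$, we have $\operatorname{Var}F(\Pi)\le\mathbb E\sum_{e\in\Pi}(F(\Pi)-F(\Pi-\delta_e))^2$.

Probability spaces are complete, and maximizing paths are selected measurably.

## 2 Last passage percolation through Poisson lines

In this section $\Pi$ is a Poisson process of events with times in $[0,L]$ and arbitrary lines. Given weights $w\ge0$ and $\kappa\ge0$, the reward and the kinetic energy of $X\in H^1((0,L);\mathbb R^3)$ are

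$$
R(X)=\sum_{e\in\Pi}w(e)\chi_\kappa(\operatorname{dist}(X(t_e),\ell_e)),\qquad K(X)=\int_0^L|\dot X|^2dt .
$$

Only finitely many lines meet any bounded set. Hence $R$ is upper semicontinuous in $(\kappa,X)$ under uniform convergence of $X$.

### 2.1 A fluctuation estimate

**Lemma 2.1 (Fluctuations along arbitrary paths).** *Let $\Pi$ have intensity at most $\varphi(\theta)\,dt\,d\ell$ with $\bar\varphi=\int\varphi\,d\theta\in(0,\infty)$, and let $w\le1$. For $a>0$, $\varrho\ge0$ and $\lambda\in(0,1]$, the random variable $Z=\sup\{R(X)-\mathbb ER(X)-aK(X):|X(0)|\le\varrho\}$ satisfies, with a universal constant $C$,*

$$
\log\mathbb Ee^{\lambda Z}\le C\Big[1+\log\big(1+\varrho(\lambda a\bar\varphi)^{1/4}\big)+L\Big(\lambda^2\bar\varphi\kappa^2+\sqrt{\bar\varphi/(\lambda a)}\Big)\Big].
$$

*Proof.* Put $\Delta=c_0(\lambda a/\bar\varphi)^{1/2}$, with $c_0$ fixed below, and $\zeta^2=\Delta/(\lambda a)$. Divide $[0,L]$ into at most $1+L/\Delta$ intervals $I_j$ of lengths $\Delta_j\le\Delta$.

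Given $X$, let $z_j\in\zeta\mathbb Z^3$ be nearest to its position at the start of $I_j$. Let $K_j$ be its energy on $I_j$, and set $k_j=\lfloor\sqrt{\Delta K_j}/\zeta\rfloor$. Then $\lambda aK_j\ge k_j^2$, and $|X-z_j|\le\varrho_j:=(k_j+2)\zeta$ on $I_j$. There are at most $C(1+\varrho/\zeta)^3$ possibilities for $z_1$. Given $(z_j,k_j)$, there are at most $C(k_j+1)^3$ for $z_{j+1}$.

On $I_j$ the reward of $X$ from the event $e$ lies between

$$
g_j^-(e)=w(e)\chi_\kappa(d+\varrho_j)\quad\text{and}\quad g^+_j(e)=w(e)\chi_\kappa((d-\varrho_j)_+),\qquad d=\operatorname{dist}(z_j,\ell_e).
$$

The superlevel sets of $s\mapsto\chi_\kappa(|s|)$ are discs of radius at most $\kappa$. The layer cake formula therefore gives

$$
\int(g_j^+-g_j^-)\,ds\le4\pi\varrho_j(\kappa+\varrho_j),\qquad \int g_j^+\,ds\le\pi(\kappa+\varrho_j)^2 .
$$

Let $U_j^\pm$ be the sum of $g_j^\pm$ over the events in $I_j$. For a fixed sequence $(z_j,k_j)_j$ the $U_j^+$ are independent. With $\nu$ the intensity of $\Pi$ on $I_j$,

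$$
\log\mathbb Ee^{\lambda(U_j^+-\mathbb EU_j^-)}\le\int\lambda(g_j^+-g_j^-)+\lambda^2g_j^+\,d\nu\le C_1\Delta_j\bar\varphi\lambda^2\kappa^2+C_1c_0^2(k_j+2)^2 .
$$

Choose $c_0$ with $C_1c_0^2=\frac12$. Bound $e^{\lambda Z}$ by the sum of $\prod_j\exp(\lambda(U_j^+-\mathbb EU_j^-)-k_j^2)$ over all sequences $(z_j,k_j)_j$. The claim follows, since $\sum_k(k+1)^3e^{-k^2+(k+2)^2/2}<\infty$. ∎

### 2.2 The effective reward

Let $\varphi,\omega:S^2\to[0,\infty)$ be bounded and measurable. Let $\Pi$ have intensity $\varphi(\theta)\,dt\,d\ell$, and let the weights be $\omega(\theta)$. We call elements of $H_0^1((0,L);\mathbb R^3)$ *loops* and define

$$
Y_L(\varphi,\omega)=\sup_{X\text{ loop}}\big(R(X)-K(X)\big),\qquad \Lambda_\kappa(\varphi,\omega)=\sup_{L>0}\frac{\mathbb EY_L}L=\lim_{L\to\infty}\frac{\mathbb EY_L}L .
$$

The last equality holds because concatenating loops makes $\mathbb EY_L$ superadditive.

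The law of $\Pi$ is invariant under the shears $(t,x)\mapsto(t,x+x_0+tv)$. Consequently, the supremum of $R-K$ over paths from $x$ to $x'$ has the law of $Y_L-|x-x'|^2/L$.

**Lemma 2.2 (Properties of the effective reward).** *Let $\varphi\le F$ and $\omega\le W$.*

(a) *With a universal constant, $0\le\Lambda_\kappa(\varphi,\omega)\le C(\bar\varphi W\kappa^2+\bar\varphi^{1/2}W^{3/2})$. The function $\Lambda_\kappa$ is nondecreasing in both arguments, convex in $\omega$, and invariant under joint rotations. It is uniformly continuous on bounded subsets of $L^\infty\times L^\infty$.*

(b) *Almost surely $Y_L$ is attained, and every maximizer satisfies $K\le R\le Y_L(\varphi,2\omega)$. Moreover $\operatorname{Var}Y_L\le C(F,W,\kappa)L$.*

(c) *$\Lambda_0(\varphi,u\omega)=u^{3/2}\Lambda_0(\varphi,\omega)$ for $u>0$.*

(d) *If $\kappa>0$, there are $c,C>0$, depending only on $F,\kappa,\chi$, such that*

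$$
\Lambda_\kappa(\varphi,\omega)\ge(1+cu)\,c_\chi\kappa^2\!\int\varphi\omega\,d\theta-Cu^2\qquad\text{for }u\in[0,1].
$$

*Proof.* (a) The bound is Lemma 2.1 with weights $\omega/W$, $a=1/W$ and $\lambda=1$. Monotonicity, convexity and invariance are immediate. Suppose $\varphi'\le\varphi+\delta$, $\omega'\le\omega+\delta$ and $\omega'\le W$. Splitting the kinetic energy into the fractions $1-2u,u,u$ with $u\le\frac14$ gives

$$
\Lambda_\kappa(\varphi',\omega')\le(1-2u)\Lambda_\kappa\big(\varphi,\tfrac\omega{1-2u}\big)+u\Lambda_\kappa\big(\varphi,\tfrac\delta u\big)+u\Lambda_\kappa\big(\delta,\tfrac Wu\big).
$$

By convexity the first term is at most $\Lambda_\kappa(\varphi,\omega)+Cu$. The other two vanish uniformly as $\delta\to0$. This proves uniform continuity.

(b) A loop with $R-K\ge0$ satisfies $K\le R\le2R-K\le Y_L(\varphi,2\omega)$. Existence follows by compactness and semicontinuity. Removing an event lowers $Y_L$ by at most that event's contribution to the reward of a maximizer. Poincaré's inequality thus gives $\operatorname{Var}Y_L\le W\,\mathbb EY_L(\varphi,2\omega)\le CL$.

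(c) The map $(t,x)\mapsto(u^{1/2}t,u^{-1/4}x)$ preserves the law of $\Pi$ and divides kinetic energies by $u$. Hence $Y_L(\varphi,u\omega)$ has the law of $uY_{\sqrt uL}(\varphi,\omega)$.

(d) Take $L=1$. The zero loop has expected reward $c_\chi\kappa^2\int\varphi\omega\,d\theta$. We modify it only if exactly one line meets $B(0,2\kappa)$ and its time lies in $[\frac13,\frac23]$. In that case we use a tent path that approaches this line by $u\kappa$, or reaches it if it is closer. This costs at most $Cu^2$. By Mecke's formula, the expected reward increases by at least

$$
\tfrac13e^{-4\pi\kappa^2F}\int\varphi\omega\,d\theta\int_{\mathbb R^2}\chi_\kappa((|s|-u\kappa)_+)-\chi_\kappa(|s|)\,ds .
$$

The last integral is at least $cu\kappa^2$ by the layer cake formula. ∎

We also need to express $\Lambda_\kappa$ through countably many local constructions. Fix a countable dense set of nonnegative continuous functions on $S^2$. A *rule* $\Psi$ is specified by $L,\varrho\in\mathbb N$ and an element $\tilde\omega$ of this set. To a configuration of events it assigns a loop that maximizes $R-K$, for the weights $\tilde\omega$, subject to $K\le\varrho^2/L$. This loop stays in $\overline B(0,\varrho)$ and is chosen as a function of the events whose lines meet $\overline B(0,\varrho+\kappa)$. Define

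$$
H_\Psi(\varphi,\theta)=\frac1L\int_0^L\!\!\int_{\theta^\perp}\mathbb E\,\chi_\kappa\Big(\operatorname{dist}\big(\Psi(\Pi+\delta_{(t,\theta,s)})(t),(\theta,s)\big)\Big)ds\,dt,\qquad K_\Psi(\varphi)=\frac{\mathbb EK(\Psi(\Pi))}L .
$$

Both are bounded and continuous in $\varphi\in L^\infty$. For all bounded measurable $\varphi,\omega\geq0$,

$$
\Lambda_\kappa(\varphi,\omega)=\sup_\Psi\Big(\int\varphi\,\omega\,H_\Psi(\varphi,\cdot)\,d\theta-K_\Psi(\varphi)\Big). \tag{2}
$$

Indeed, by Mecke's formula the bracket is the expected value of $(R-K)/L$ for the loop $\Psi(\Pi)$. For fixed $L,\varrho$ it is within $C\|\omega-\tilde\omega\|_{L^1}$ of the constrained optimum. Now let $\tilde\omega\to\omega$ in $L^1$, then $\varrho\to\infty$, then $L\to\infty$.

## 3 From listmode data to the effective reward

We now relate the reconstruction problem to the model of Section 2.

### 3.1 Rescaling and optimality conditions

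Suppose $M_n\to M\in[0,\infty]$. Set

$$
r=\begin{cases}(n\beta)^{-1/6}&\text{if }M<\infty,\\ \sigma&\text{if }M=\infty,\end{cases}\qquad \tau=\frac1{nr^2},\qquad\kappa_n=\frac\sigma r,\qquad\tilde\varepsilon=\frac{\tau^2}{r^2}.
$$

If $M<\infty$, then $\kappa_n\to\kappa=M^{1/6}$ and $\tilde\varepsilon=\varepsilon$. If $M=\infty$, then $\kappa_n=\kappa=1$ and $\tilde\varepsilon=\varepsilon/M_n$. In both cases $r\to0$ and $\tau/r\to0$.

In *microscopic units*, lengths are measured in $r$ and times in $\tau$. In these units the data have the bounded intensity $f_n$, the kernel is $\chi_{\kappa_n}$, and $\tilde\varepsilon\int|\dot\gamma|^2dt=\tau K$. For a path $\gamma$ in $D$ and weights $w$ we write

$$
R_n(\gamma;w)=\tau\sum_{e\in E_n}w(e)\chi_\sigma(\operatorname{dist}(\gamma(t_e),\ell_e)),\qquad\Lambda(t,x;w)=\Lambda_\kappa\big(f(t,\cdot,x),w(t,\cdot,x)\big).
$$

By Lemma 2.2(a), $\Lambda(\cdot\,;w)$ is continuous whenever $w$ is.

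Up to an additive constant, $J^{E_n,q_n}/n$ equals

$$
J_n(\rho,\eta)=\alpha\|\rho\|+\varepsilon S(\rho,\eta)-\frac1n\sum_{e\in E_n}\log y_e(\rho),
$$

where

$$
y_e(\rho)=r^{-2}\!\int\chi_\sigma(\operatorname{dist}(x,\ell_e))\,d\rho_{t_e}(x)+m(\rho)b_n(\ell_e),\qquad b_n=q_n\,p\,c_\chi\kappa_n^2\,b .
$$

Put $V_n=\min J_n$ and $\hat w_e=1/y_e(\hat\rho_n)$.

**Lemma 3.1 (Optimality conditions).** *We have*

$$
\alpha\|\hat\rho_n\|+\varepsilon\hat S_n=\frac{|E_n|}n,\qquad V_n=\frac1n\sum_e(1+\log\hat w_e), \tag{3}
$$

*and every $\gamma\in H^1((0,T);D)$ satisfies*

$$
R_n(\gamma;\hat w)+\frac1n\sum_e\hat w_eb_n(\ell_e)\le\alpha T+\varepsilon\int_0^T|\dot\gamma|^2dt. \tag{4}
$$

*Proof.* For (3), differentiate $u\mapsto J_n(u\hat\rho_n,u\hat\eta_n)$ at $u=1$. For (4), add a particle of mass $u$ travelling along $\gamma$, use the subadditivity of $S$, and let $u\downarrow0$. ∎

The next estimate shows that few events receive very little mass.

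**Lemma 3.2 (Integrability of the weights).** *Let $M<\infty$. There is $C$ such that, with probability tending to one, every minimizer satisfies $\frac1n\sum_{e\text{ inner}}\sqrt{\hat w_e}\le C$.*

*Proof.* Let $D_1\subset\operatorname{int}D$ be a compact neighbourhood of $D_0$. For $x\in D_1$, consider the events with $t_e\in[j\tau,(j+1)\tau)$ and $\operatorname{dist}(x,\ell_e)\le r$. Let $N_j(x)$ be their number and $W_j(x)$ their largest weight, or zero if there are none.

Fix a residue class of $j$ modulo 3. For each $j$ in this class with $N_j(x)>0$, let a path leave $x$ at time $(j-1)\tau$. It moves linearly so as to hit the heaviest of these events at the point nearest to $x$, and returns at time $(j+2)\tau$. Each excursion costs at most $2\varepsilon r^2/\tau=2\tau$. Applying (4) to the three resulting paths gives $\tau\sum_jW_j(x)\le C$.

The sum of $\sqrt{\hat w_e}$ over the $N_j(x)$ events is at most $N_j(x)^2+W_j(x)$. Integrate over $x\in D_1$. Every inner event is counted on a set of volume at least $cr^2$, and $\tau r^2=1/n$. Hence

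$$
\frac cn\sum_{e\text{ inner}}\sqrt{\hat w_e}\le C+\tau\sum_j\int_{D_1}N_j(x)^2dx .
$$

The $O(1/\tau)$ integrals on the right are independent and have bounded second moments. Chebyshev's inequality concludes the proof. ∎

### 3.2 The reward of a single path

**Proposition 3.3 (Uniform bounds on the reward).** *Let $w\in C(\mathcal X)$ be nonnegative and let $\delta>0$. With probability tending to one, the following hold simultaneously for all $\gamma\in H^1((0,T);D)$.*

(a) *For a constant $a=a(w,\delta)$,*

$$
R_n(\gamma;w)\le c_\chi\kappa^2\int_0^T\!\!\int_{S^2}(fw)(t,\theta,\gamma(t))\,d\theta\,dt+a\tilde\varepsilon\int_0^T|\dot\gamma|^2dt+\delta .
$$

(b) *If $M<\infty$,*

$$
R_n(\gamma;w)\le\int_0^T\Lambda(t,\gamma(t);w)\,dt+\varepsilon\int_0^T|\dot\gamma|^2dt+\delta .
$$

*Proof.* We work in microscopic units and let $W=1+\max w$.

(a) The expectation of $R_n(\gamma;w)$ converges to the first term on the right, uniformly in $\gamma$. Apply Lemma 2.1 to the weights $w/W$, with $L=T/\tau$ and $\varrho=C/r$. Choose first $\lambda$ small and then $a$ large. Since $\tau\log(1/r)\to0$, Markov's inequality gives the claim.

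(b) It suffices to prove the bound with error $C\delta$, for $\delta\in(0,1)$. Divide time into blocks of length $L\ge1$ and space into the cubes $Q_z=\delta L(z+[0,1]^3)$, $z\in\mathbb Z^3$. For a block $j$ define two suprema:

- $Y_j(z,z')$ is the supremum of $R-K-\int\Lambda$ over rescaled paths in $D$ that lead from $Q_z$ to $Q_{z'}$;
- $Z_j(z)$ is the supremum of $R-K/2$ over all paths starting in $Q_z$.

Lemma 2.1 and Jensen's inequality provide $C_0$, independent of $\delta,L,n,j,z$, such that

$$
\mathbb Ee^{\lambda Z_j(z)/L}\le e^{C_0\lambda}\ \text{ for }0<\lambda\le L/W,\qquad \frac{Y_j(z,z')}L\le\frac{Z_j(z)}L-\frac{\delta^2}2(|z-z'|-2)_+^2. \tag{5}
$$

Hence there is $N_\delta$ such that $\sum_{|z'-z|>N_\delta}\mathbb Ee^{\lambda Y_j(z,z')/L}\le1$ whenever $1\le\lambda\le L/W$.

For the remaining terms we claim, with $C_1=3+2\max\Lambda(\cdot\,;w)$, that

$$
\lim_{L\to\infty}\limsup_{n\to\infty}\ \sup_{j,\ |z-z'|\le N_\delta}\mathbb P\big(Y_j(z,z')>C_1\delta L\big)=0. \tag{6}
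$$

By (5), outside an event of probability $e^{-L/W}$ every path with positive value has $K\le2(C_0+1)L$. Such paths stay within distance $CL$ of $Q_z$.

Fix $L$ and take any sequence of blocks and cubes as $n\to\infty$. Along a subsequence, $z'-z$ is constant and the macroscopic position converges to some $(t,x)\in[0,T]\times D$. After translation, the process of events that can affect the above paths converges in total variation to the homogeneous process with $\varphi=f(t,\cdot,x)$. The weights and $\Lambda$ converge uniformly.

Let $Y'$ be the supremum of $R-K$ over paths between the two cubes in this homogeneous model. By upper semicontinuity in $\kappa$, the upper limit of the probabilities in (6) is at most

$$
e^{-L/W}+\mathbb P\big(Y'\ge L\Lambda(t,x;w)+C_1\delta L\big).
$$

Extend each path at both ends, for a time $\delta L$, linearly to the centres of the cubes. This costs at most $2\delta L$. By shear invariance, $Y'$ is stochastically dominated by $Y_{(1+2\delta)L}+2\delta L$, whose mean is at most $(1+2\delta)L\Lambda(t,x;w)+2\delta L$. Lemma 2.2(b) bounds the last probability by $C/(\delta^2L)$. This proves (6).

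Now fix $\lambda\ge1$. By (6), the Cauchy–Schwarz inequality, and (5) at $2\lambda$, we have for large $L$ and then large $n$

$$
\sum_{z'}\mathbb Ee^{\lambda Y_j(z,z')/L}\le C_\delta e^{C_1\delta\lambda}\qquad\text{for all }j,z,
$$

where $C_\delta\geq1$ does not depend on $\lambda$. Let $Y^*$ be the supremum of $R-K-\int\Lambda$ on the whole time interval. Sum over all sequences of cubes, use the independence of the blocks, and bound a last incomplete block as in (5). This gives

$$
\mathbb Ee^{\lambda Y^*/L}\le Cr^{-3}e^{C_0\lambda}\big(C_\delta e^{C_1\delta\lambda}\big)^{T/(\tau L)} .
$$

Choose $\lambda\ge\delta^{-1}\log C_\delta$. By Markov's inequality, $\tau Y^*\le T(C_1+2)\delta$ with probability tending to one. ∎

### 3.3 Self-averaging along lines of response

Proposition 3.3 concerns deterministic weights, whereas $\hat w$ depends on the data. We must exclude that the weights exploit the microscopic configuration. The reason is geometric: each line crosses of order $1/r$ microscopic regions, and distant regions have almost no other line in common.

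A *strategy* consists of a finite partition of $[0,T]$ into intervals $I$ with endpoints in $T\mathbb Q$ and, for each $I$, a rule $\Psi_I$ and a closed ball $B_I\subset\operatorname{int}D$ with rational centre and radius. There are countably many strategies. To each we associate the bounded function

$$
y(t,\theta,s)=\frac1{|B_I|}\int_{\mathbb R}\mathbb 1_{B_I}(s+\xi\theta)\,H_{\Psi_I}\big(f(t,\cdot,s+\xi\theta),\theta\big)\,d\xi,\qquad t\in I .
$$

**Lemma 3.4 (Self-averaging).** *Let $M<\infty$. For each strategy there are data-dependent probability measures $\Theta_n$ on $H^1((0,T);D)$ such that, in probability,*

$$
\varepsilon\int\!\!\int_0^T|\dot\gamma|^2dt\,d\Theta_n\to\sum_I\frac1{|B_I|}\int_I\int_{B_I}K_{\Psi_I}(f(t,\cdot,x))\,dx\,dt, \tag{7}
$$

$$
\frac1n\sum_e\Big(y(e)-r^{-2}\!\int\chi_\sigma(\operatorname{dist}(\gamma(t_e),\ell_e))\,d\Theta_n\Big)_+\to0. \tag{8}
$$

*Proof.* For each $I$, with rule parameters $L,\varrho$, draw $x\in B_I$ and a shift $u\in[0,L)$ uniformly. During the first $\sqrt\varepsilon$ units of time in $I$, the path travels linearly to $x$. This costs $O(\sqrt\varepsilon)$.

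Afterwards, on each block $\tau(u+jL+[0,L])$ contained in the rest of $I$, the path performs the loop that $\Psi_I$ assigns to the data in microscopic units centred at $x$. Otherwise it rests at $x$. For large $n$ it stays in $D$. Let $\Theta_n$ be its law.

As in the previous proof, the data seen by a loop converge in total variation to the homogeneous process with $\varphi=f(t,\cdot,x)$. Thus the expectation of the left side of (7) converges to the right side. Its variance vanishes, because for fixed $(x,u)$ it is, up to $o(1)$, $\tau$ times a sum of $O(1/\tau)$ independent bounded terms.

For (8), let $\tilde y_e$ be the subtracted term with $\chi_\sigma$ replaced by $\chi_{\kappa r}$. Set $\tilde y_e=0$ if $t_e$ is within $\sqrt\varepsilon+2L\tau$ of the endpoints of its interval. Only centres $x$ in the tube of radius $(\varrho+\kappa)r$ about $\ell_e$ contribute, so $\tilde y_e\le C$. Also $\chi_{\kappa_n}\ge\chi_\kappa-o(1)$ uniformly, including the case $\kappa=0$. It therefore suffices to show that $\frac1n\sum_e|\tilde y_e-y(e)|\to0$. By Mecke's formula and bounded convergence, we only need $\tilde y_e\to y(e)$ in $L^2$ when a fixed event $e=(t,\theta,s)$, with $t$ interior to $I$, is added to the data.

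*Mean.* Write $x=s+\xi\theta-rs'$ with $s'\in\theta^\perp$, so that $r^{-2}dx=d\xi\,ds'$. In microscopic units centred at $x$, the added line is $(\theta,s')$. Averaging over $u$ makes its time within the block uniform. Dominated convergence gives $\mathbb E\tilde y_e\to y(e)$.

*Variance.* Fix $u$. The contribution of $x$ lies in $[0,1]$. It depends only on the events in one block whose lines meet $\overline B(x,(\varrho+\kappa)r)$. If $|x-x'|\ge\sqrt r$, the directions of lines meeting both balls have measure $O(r)$. The expected number of shared random events is then $O(r)$. Deleting them makes the two contributions independent, so their covariance is $O(r)$. The remaining pairs in the tube have measure $O(\sqrt r)$ with respect to $r^{-4}dx\,dx'$. Hence the variance is $O(\sqrt r)$, also after averaging over $u$. ∎

**Remark 3.5 (Typical sequences).** We have obtained countably many estimates on the data, each valid with probability tending to one:

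- Proposition 3.3, for $\delta=1/k$ and a countable dense set of weights;
- if $M<\infty$, Lemma 3.2, and Lemma 3.4 for each strategy and each accuracy $1/k$.

We add the law of large numbers $\frac1n\sum_eg(e)\to\int fg$ for countably many bounded $g$. These comprise a dense subset of $C(\mathcal X)$ and, for each strategy, the functions $|y-y_k|$, where the $y_k$ are continuous and $\int f|y-y_k|\to0$.

Call a sequence of realizations, along a subsequence of indices, *typical* if each of these estimates eventually holds. For typical sequences, Proposition 3.3 extends to all continuous weights by approximation from above.

Suppose that for each $k$ some property fails with (outer) probability not tending to zero. Diagonal selection then gives a typical sequence whose $k$-th member violates the $k$-th property. It therefore suffices to prove the statements below along typical sequences, which we do without further mention. By (3), $\|\hat\rho_n\|$ and $\varepsilon\hat S_n$ are then bounded, and all accumulation points of $\hat\rho_n$ lie in $\mathcal A$.

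## 4 Limit behaviour of the reconstruction

We first identify the limit for finite $M$, then locate the threshold, and finally examine the case $M=0$.

### 4.1 The homogenized functional

Assume $b_n\to b_\infty$ uniformly, and let $\mathcal W$ be the set of positive continuous functions on $\mathcal X$. For $\rho\in\mathcal A$ define the convex, lower semicontinuous functional

$$
\Phi(\rho)=\alpha\|\rho\|+\sup_{w\in\mathcal W}\Big\{\int f(1+\log w)-\int\Lambda(t,x;w)\,d\rho-m(\rho)\int fwb_\infty\Big\}.
$$

We call $w\in\mathcal W$ *feasible* if

$$
\int_0^T\max_{x\in D}\Lambda(t,x;w)\,dt+\int fwb_\infty\le\alpha T ,
$$

and we let $V$ be the supremum of $\int f(1+\log w)$ over all feasible $w$. Inserting feasible weights into $\Phi$ shows that $V\le\inf\Phi$.

If $\Lambda$ were the mean reward of a resting path, $\Phi$ would be a Poisson likelihood. Here $\Lambda$ is nonlinear in $w$.

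**Theorem 4.1 (Homogenization).** *Assume* (A1)–(A3) *and $M_n\to M<\infty$. Suppose that $p=0$, or that $p>0$ and $q_n\kappa_n^2$ has a positive finite limit. Then $\min\Phi=V$. In probability, $V_n\to V$ and $\hat\rho_n$ approaches the set of minimizers of $\Phi$.*

*Proof.* **Step 1: lower bound.** Let $\hat\rho_n\to\rho$ along a subsequence, and let $w\in\mathcal W$. Since $-\log y\ge1+\log w-wy$,

$$
V_n\ge\alpha\|\hat\rho_n\|+\varepsilon\hat S_n+\frac1n\sum_e(1+\log w(e))-\frac1n\sum_ew(e)y_e(\hat\rho_n). \tag{9}
$$

Represent $\hat\rho_n$ by a measure $\Theta$ on paths. The last average equals $\int R_n(\gamma;w)\,d\Theta+m(\hat\rho_n)\frac1n\sum_ew(e)b_n(\ell_e)$. Proposition 3.3(b) yields $\liminf V_n\ge\Phi(\rho)$. As $V\le\inf\Phi\le\Phi(\rho)$, it remains to prove $\limsup V_n\le V$.

**Step 2: truncation.** We have $\frac1n\sum_e\sqrt{\hat w_e}\le C$. For $p=0$ this is Lemma 3.2. For $p>0$ it follows from (4) with a constant path, since $b_n\ge c$. Put $w_e^W=\min\{\hat w_e,W\}$. By (3) and $\log u\le\sqrt u$,

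$$
V_n\le\frac1n\sum_e(1+\log w_e^W)+\frac C{\sqrt W}. \tag{10}
$$

Fix $W$. Pass to a subsequence that realizes $\limsup V_n$ and along which $\frac1n\sum_ew_e^W\delta_e$ converges. The limit is $\bar wf\,dt\,d\ell$ for a Borel function $0\le\bar w\le W$.

**Step 3: $\bar w$ satisfies the constraint almost everywhere.** Inequality (4) also holds for the smaller weights $w^W$. Integrate it against the measure $\Theta_n$ of a strategy. Because $w^W\le W$, statement (8) allows us to replace the mass on each line by $y(e)$. Approximating $y$ by the continuous functions $y_k$ gives $\frac1n\sum_ew_e^Wy(e)\to\int f\bar wy$. With (7) and Fubini's theorem we obtain

$$
\sum_I\int_IU_{\Psi_I,B_I}(t)\,dt+\int f\bar wb_\infty\le\alpha T,
$$

where $U_{\Psi,B}(t)$ is the average over $x\in B$ of

$$
\int_{S^2}(f\bar w)(t,\theta,x)H_\Psi(f(t,\cdot,x),\theta)\,d\theta-K_\Psi(f(t,\cdot,x)).
$$

Each $U_{\Psi,B}$ is bounded. A measurable choice among finitely many pairs $(\Psi,B)$ can be approximated in measure by strategies. By monotone convergence, $U=\sup_{\Psi,B}U_{\Psi,B}$ therefore satisfies the first of the inequalities

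$$
\int_0^TU\,dt+\int f\bar wb_\infty\le\alpha T,\qquad 0\le\Lambda(t,x;\bar w)\le U(t)\quad\text{for a.e. }(t,x). \tag{11}
$$

The second follows from Lebesgue's differentiation theorem in $x$ and (2).

**Step 4: smoothing.** Let $d_\vartheta$ be the contraction by the factor $1-\vartheta$ towards an interior point of $[0,T]\times D$. Let $g$ be $d_\vartheta$ followed by a random time shift and a random rigid motion. Their law is given by a smooth density, supported so close to the identity that $g([0,T]\times D)$ lies in the interior of $[0,T]\times D$. The support shrinks to the identity as $\vartheta\to0$.

The map $g$ acts on events. Extend $\bar w$ by zero and set $v=\mathbb E_g[\bar w\circ g]$. Rigid motions act transitively on lines, so $v$ is continuous, and $v\to\bar w$ in $L^1(\mathcal X)$ as $\vartheta\to0$.

We use convexity, rotation invariance and uniform continuity from Lemma 2.2(a), together with the uniform continuity of $f$. Uniformly on $[0,T]\times D$, they give

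$$
\Lambda(t,x;v)\le\mathbb E_g\Lambda(g(t,x);\bar w)+o(1)\le\mathbb E_gU(g(t))+o(1).
$$

Here $g(t)$ is the time component, and the second inequality uses that $g(t,x)$ has an absolutely continuous law. Moreover $\int_0^T\mathbb E_gU(g(t))\,dt\le(1-\vartheta)^{-1}\int_0^TU\,dt$.

Thus, for $\xi>0$, the weight $v+\xi$ violates the feasibility constraint by an amount that vanishes as $\vartheta,\xi\to0$. Since $\Lambda(\cdot\,;uw)\le u\Lambda(\cdot\,;w)$ for $u\le1$, it becomes feasible after multiplication by $1-o(1)$. Hence $\int f(1+\log(v+\xi))\le V+o(1)$.

On the other hand, concavity of the logarithm gives

$$
\limsup_n\frac1n\sum_e(1+\log w_e^W)\le\int f\Big(\log(v+\xi)+\frac{\bar w}{v+\xi}\Big).
$$

As $\vartheta\to0$, the integral of $f\bar w/(v+\xi)$ tends to a limit not exceeding $\int f$. Letting then $\xi\to0$ bounds the left side by $V$. Finally let $W\to\infty$ in (10). ∎

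### 4.2 The threshold for consistency

**Theorem 4.2 (Resolution threshold).** *Assume* (A1)–(A3)*, $q=1$ and $p\ge0$.*

(a) *If $n\beta_n\sigma_n^6\to\infty$, then $\hat\rho_n\to\rho^\dagger$ and $\beta_n\hat S_n/|E_n|\to0$ in probability.*

(b) *If $n\beta_n\sigma_n^6$ has a finite limit, there is $c>0$ such that, with probability tending to one,*

$$
\|\hat\rho_n\|\le(1-c)\|\rho^\dagger\|\qquad\text{and}\qquad\beta_n\hat S_n\ge c|E_n| .
$$

*In particular, $\hat\rho_n\to\rho^\dagger$ in probability if and only if $n\beta_n\sigma_n^6\to\infty$.*

*Proof.* For $\kappa>0$ put $c_\kappa=c_\chi\kappa^2$ and $V_*=\int f(1-\log(c_\kappa f))$. We first show that if $\kappa>0$, $\hat\rho_n\to\rho$ and $\tilde\varepsilon\hat S_n\to0$, then

$$
\liminf V_n\ge V_*+\int fu-\int(e^u-1)\,dA\rho\qquad\text{for all }u\in C(\mathcal X). \tag{12}
$$

By (9) and Proposition 3.3(a),

$$
\liminf V_n\ge\|A\rho\|+\int f(1+\log w)-c_\kappa\int fw\,dA\rho\qquad\text{for all }w\in\mathcal W .
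$$

Inserting $w=e^u/(c_\kappa(f+\delta))$ and letting $\delta\to0$ proves (12).

(a) Here $\tilde\varepsilon\hat S_n=\varepsilon\hat S_n/M_n\to0$, so (12) applies to every accumulation point $\rho$. Let $\psi\ge0$ be continuous, time-independent, supported in $D$, and positive on $D_0$. Then $y_e(\rho^\dagger+\delta\psi)$ converges uniformly to $c_\kappa A(\rho^\dagger+\delta\psi)(e)$. This limit is at least $c_\kappa f(e)$, and it is bounded away from zero on all possible events. The competitor $(\rho^\dagger+\delta\psi,\eta^\dagger)$ thus shows $\limsup V_n\le V_*+C\delta$ for every $\delta>0$.

By (12), $\int fu\le\int(e^u-1)\,dA\rho$ for all continuous $u$. Small positive and negative multiples of $u$ give $A\rho=f=A\rho^\dagger$. Therefore the masses of $\rho$ and $\rho^\dagger$ agree, and so do their X-ray transforms. The Fourier slice theorem gives $\rho=\rho^\dagger$. Finally, (3) implies $\varepsilon\hat S_n\to0$.

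(b) We have $|E_n|/n\to\alpha\|\rho^\dagger\|$. By (3) and Remark 3.5, it suffices to exclude a typical sequence with $\varepsilon\hat S_n\to0$.

Suppose first that $\kappa>0$. Then (12) with $u=0$ gives $\liminf V_n\ge V_*$. Theorem 4.1 applies and gives $\lim V_n\le\Phi(\rho^\dagger)$. Insert Lemma 2.2(d) into $\Phi$ and maximize pointwise in $w$. For small $u>0$ this yields

$$
\Phi(\rho^\dagger)\le V_*+Cu^2-\int f\log\Big(1+cu\frac{P\rho^\dagger}f\Big)\le V_*+Cu^2-\frac{cu}2\|\rho^\dagger\|<V_*,
$$

where we used $P\rho^\dagger\le f$. This is a contradiction.

Suppose now that $\kappa=0$. Then $b_n\to0$, and Proposition 3.3(a) with $w=1$ gives $\frac1n\sum_ey_e(\hat\rho_n)\to0$. At least $cn$ events are inner. By Jensen's inequality, $\frac1n\sum_{e\text{ inner}}y_e(\hat\rho_n)^{-1/2}\to\infty$. This contradicts Lemma 3.2.

The final assertion follows by passing to subsequences. ∎

The ratio $\beta\hat S_n/|E_n|$ can be computed from the reconstruction alone. Asymptotically, it therefore reveals on which side of the threshold one is working.

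**Corollary 4.3 (Choice of parameters).** *Assume* (A1)*,* (A2) *and $q=1$.*

(a) *The choice $\sigma_n=n^{-1/4}$, $\beta_n=n^{3/4}$ is consistent for every physical range $\sigma_n^\dagger\to0$, including $\sigma_n^\dagger=0$.*

(b) *Let $\rho^\dagger$ be nonstatic and let $\sigma_n\to0$ be prescribed. A consistent choice of weights with $n\beta_n\to\infty$ exists if and only if $n\sigma_n^3\to\infty$.*

*Proof.* In (a) we have $M_n=n^{1/4}$. In (b), if $n\sigma_n^3\to\infty$, take $\beta_n=\sigma_n^{-3}$. Then (A3) holds and $M_n=n\sigma_n^3$.

Conversely, consistency and (3) imply $\varepsilon\hat S_n\to0$. If $\varepsilon$ were bounded below along a subsequence, then $\|\hat\eta_n\|^2\le\|\hat\rho_n\|\hat S_n\to0$, and $\rho^\dagger$ would be static. Hence $\varepsilon\to0$, and Theorem 4.2 gives $\varepsilon(n\sigma_n^3)^2=M_n\to\infty$. ∎

### 4.3 The two-thirds law

For the rest of the article there is no scatter and $M=0$. Thus $\alpha=1$, $b_\infty=0$ and $\kappa=0$.

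**Theorem 4.4 (Two-thirds law).** *Assume* (A1)–(A3)*, $p=0$ and $n\beta_n\sigma_n^6\to0$. Then every minimizer of $\Phi$ has mass $\frac23\|\rho^\dagger\|$, and in probability*

$$
\|\hat\rho_n\|\to\frac23\|\rho^\dagger\|,\qquad\frac{\beta_n\hat S_n}{|E_n|}\to\frac13 .
$$

*Proof.* In the definition of $\Phi(u\rho)$, substitute $u^{-2/3}w$ for $w$. Lemma 2.2(c) and $\int f=\|\rho^\dagger\|$ give

$$
\Phi(u\rho)=\Phi(\rho)+(u-1)\|\rho\|-\tfrac23\|\rho^\dagger\|\log u .
$$

At a minimizer the derivative at $u=1$ vanishes. The rest follows from Theorem 4.1 and (3). ∎

One might hope to repair the reconstruction by the factor $\frac32$, or by normalizing its mass as is done in the experiments of [13]. This fails in general.

The counterexample consists of a bright source of radius $h$ and a faint source elsewhere. Seen from the faint source, the bright one occupies a solid angle of order $h^2$. Nevertheless, chasing its lines earns a reward of order $h$.

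**Theorem 4.5 (Distortion of the shape).** *For every $D$ and $T$ there is a smooth static $\rho^\dagger$ satisfying* (A1) *with the following property. Under the assumptions of Theorem 4.4, no multiple of $\rho^\dagger$ minimizes $\Phi$. With probability tending to one, $\hat\rho_n/\|\hat\rho_n\|$ stays outside a fixed weak-\* neighbourhood of $\rho^\dagger/\|\rho^\dagger\|$.*

*Proof.* Fix disjoint closed balls $\overline B(x_1,2h_0)$ and $B_2$ in $\operatorname{int}D$. Fix smooth probability densities $\phi$ and $\rho_2$, supported in the unit ball and in $B_2$ respectively. For $0<h\le\min\{h_0,1\}$ and $0<\mu\le1$ let

$$
\rho_1=h^{-3}\phi((\cdot-x_1)/h),\qquad\rho^\dagger_t=\rho_1+\mu\rho_2,\qquad f=g_1+\mu g_2,\qquad g_i=P\rho_i .
$$

Constants below do not depend on $h$ or $\mu$. We have $g_1\le Ch^{-2}$, $g_2\le C$, and

$$
\int_{S^2}g_1(\theta,x)\,d\theta=\int\frac{\rho_1(x')}{2\pi|x-x'|^2}\,dx'\in[c,C]\qquad\text{for }x\in B_2. \tag{13}
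$$

Call a line *bright* if it meets $\overline B(x_1,h)$, and *dim* otherwise.

By Theorem 4.4 it suffices to exclude that $\rho^*=\frac23\rho^\dagger$ is a minimizer. The last assertion then follows from Theorem 4.1, since the set of minimizers is compact. So suppose $\Phi(\rho^*)=V$. Take a feasible $w$ with $\int f(1+\log w)\ge V-\delta$, where $\delta\in(0,1]$ is chosen last.

**Step 1: many bright lines have weight at least $ch^{2/3}$.** By Lemma 2.2(a), the constant $w_0=c_0h^{2/3}$ is feasible for small $c_0$. By convexity, so is $(w+w_0)/2$. Near-optimality of $w$ therefore gives

$$
\int f\log(1+w_0/w)\le\delta+\log2\int f\le C .
$$

Hence the integral of $f$ over $\{w<c_1w_0\}$ is at most $C/\log(1/c_1)$. Put $w_1=c_1w_0$ and

$$
\mathcal I(t,x)=\int_{S^2}(g_1\mathbb 1_{\{w\ge w_1\}})(t,\theta,x)\,d\theta .
$$

By (13), $\mathcal I\le C$ on $B_2$. For a small fixed $c_1$ we obtain

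$$
\int\mathcal I\,d\rho_2\,dt=\int_{\{w\ge w_1\}}g_1g_2\ge\int g_1g_2-\frac C{\log(1/c_1)}\ge c. \tag{14}
$$

**Step 2: the gain from bright lines.** Let $w'$ equal $w$ on dim lines and zero on bright lines. Put $\Gamma=\Lambda(\cdot\,;w)-\Lambda(\cdot\,;w')$. Fix $t$ and $x\in B_2$, and consider the corresponding homogeneous model on $[0,L]$. Its dim events have intensity at most $C\mu$.

Let $X$ be an optimal loop for the dim events alone, and let $N$ be the number of dim events it hits. Between hits, $X$ is affine. Write $N=(N-aK(X))+aK(X)$. The first part is at most $a$ times the optimal value for the constant weight $1/a$. Lemma 2.2(a)–(c) with $a=\mu^{1/3}$ gives

$$
\frac{\mathbb EN}L\le C\mu^{1/2}a^{-1/2}+Ca\,\Lambda(t,x;w')\le C\mu^{1/3}(1+\Lambda(t,x;w)).
$$

Divide $[0,L]$ into blocks of length $L_1=3w_1^{-1/2}$. At least $\lfloor L/L_1\rfloor-N$ of them contain no hit in their interior. The bright events are independent of $X$. On each such block, with conditional probability at least $1-e^{-\pi\mathcal I/3}\ge c\,\mathcal I$, there is a bright event in the middle third that has weight at least $w_1$ and passes within $L_1^{-1/2}$ of $X$.

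In that case add a tent path on the block so as to hit this event. Since $X$ is affine there, the energy increases by exactly the energy of the tent, which is at most $\frac92L_1^{-2}=w_1/2$. No dim reward is lost, so the net gain is at least $w_1/2$. Letting $L\to\infty$ we find

$$
\Gamma(t,x)\ge ch\,\mathcal I(t,x)-Ch^{2/3}\mu^{1/3}(1+\Lambda(t,x;w)).
$$

Feasibility gives $\int\Lambda(\cdot\,;w)\,d\rho_2\,dt\le T$. Choose $\mu=c_2h$ with $c_2$ small. Then (14) yields

$$
\int\Gamma\,d\rho_2\,dt\ge ch. \tag{15}
$$

**Step 3: a better weight for $\rho^*$.** Let $\zeta:\mathcal L\to[0,1]$ be continuous, zero on bright lines, and one on lines that miss $B(x_1,2h)$. For $u\in(1,2]$ set $w_u=u^\zeta w$. The lines meeting $B(x_1,2h)$ have measure $4\pi h^2$, so

$$
\int f\log w_u-\int f\log w\ge\mu T(1-Ch^2)\log u .
$$

On the support of $\rho_1$ we have $\Lambda(\cdot\,;w_u)=\Lambda(\cdot\,;w)$. By feasibility, the contribution of this set to $\int(1-\Lambda(\cdot\,;w_u))\,d\rho^*$ is nonnegative. On $B_2$ we use $w_u\le u\big(\frac1uw+(1-\frac1u)w'\big)$. Homogeneity and convexity give

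$$
\Lambda(\cdot\,;w_u)\le u^{3/2}\Lambda(\cdot\,;w)-u^{1/2}(u-1)\Gamma .
$$

Insert $w_u$ into the supremum defining $\Phi(\rho^*)$, and recall that $\Phi(\rho^*)=V\le\int f(1+\log w)+\delta$. With (15) we obtain

$$
\frac\delta\mu\ge T(1-Ch^2)\log u+\frac23T(1-u^{3/2})+ch(u-1)\ge(u-1)\big(ch-Ch^2-C(u-1)\big).
$$

For small $h$ and $u=1+h^2$, the right side is positive and independent of $\delta$. Letting $\delta\to0$ gives a contradiction. ∎
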